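\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\bj}{\mathbf j}
\newcommand{\bD}{\mathbf D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lev}{lev}
\allowdisplaybreaks

\title{Minimax Order Determination for\\ Dynamic Partial Sufficient Dimension Reduction}
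\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic partial dimension reduction replaces a predictor $X\in\R^p$ by $d(w)$ linear combinations that depend on the value $w$ of a second predictor $W\in[0,1]^q$. Existing order determination methods treat one $w$ at a time. We find how weak a direction can be and still be detected. For $s$-smooth conditional moments, the minimax separation rate for testing that $d(w)\le d$ throughout is
\[
(\sqrt p/n)^{\frac{2s(d+1)}{4s(d+1)+(2d+1)q}},
\]
with no logarithmic factor. This holds for sliced inverse regression (SIR) whenever $p=o(n^2)$, and for sliced average variance estimation and directional regression when $p$ is fixed. The exponent depends on the dimension under test. For every $d\ge1$ it lies strictly between those of nonparametric estimation and nonparametric testing. For SIR with fixed $p$ we also find the detection boundary for every configuration of eigenvalues, which is described by the geometric means of the smallest ones. A single test attains all these rates without any eigenvalue gap. Finally, we show that adaptation to unknown smoothness is impossible.
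\end{abstract}

\section{Introduction}
Regressions with many predictors become tractable when the response $Y$ depends on $X\in\R^p$ through a few linear combinations. Sufficient dimension reduction \citep{Cook1998} looks for these combinations without a model for the link. Its standard tools include sliced inverse regression (SIR; \citealp{Li1991}), sliced average variance estimation (SAVE; \citealp{Cook1991}) and directional regression (DR; \citealp{LiW2007}). Each produces a kernel matrix, and the number of combinations is inferred from the rank of that matrix. See \citet{Bura2011} for tests and \citet{Luo2016} for the ladle estimator.

Partial dimension reduction \citep{Chiaromonte2002,Feng2013} keeps a second group of predictors $W$ out of the reduction. \citet{Li2019} made it dynamic by requiring only that
\begin{equation}\label{model}
Y\indep X\mid B(w)\T X\quad\text{under the conditional law given }W=w,
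\end{equation}
where both $B(w)$ and its minimal number of columns $d(w)$ may change with $w$. They smoothed the three kernel matrices over $w$ and gave a consistency theorem for a ladle estimator of $d(w)$, at a fixed point and under a fixed distribution.

The number of combinations needed by the regression as a whole is $d^*$, the least integer such that $d(w)\le d^*$ for almost every $w$. We ask how strong the directions must be for $d^*$ to be determined. The closest earlier procedure is the global rank test of \citet{Donald2011} for varying-coefficient models, which integrates local rank statistics over $w$. We know of no optimality theory for it. The main obstacle is that the matrices of rank at most $d$ form a singular set, which causes trouble even for one matrix \citep{Chen2019,Sturma2022}. Here the singularities may be visited at arbitrarily many values of $w$. \citet{Reiss2023} and \citet{Steck2026} obtain detection rates, with and without a spectral gap, for the maximal rank of a spot covariance matrix. In that problem the noise degenerates together with the matrix, and the rates are of a different kind.

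Let $\sigma_1(w)\ge\sigma_2(w)\ge\cdots$ be the square roots of the eigenvalues of the kernel matrix, and put
\begin{equation}\label{rates}
n_p=n/\sqrt p,\qquad \epsilon=n_p^{-\frac{s}{2s+q}},\qquad
\rho_k=n_p^{-\frac{2sk}{4sk+(2k-1)q}}\quad(k\ge1).
\end{equation}
Then $\rho_1<\rho_2<\cdots<\epsilon$. For fixed $p$, $\rho_1$ is the classical rate of nonparametric testing \citep{Ingster2003} and $\epsilon$ is that of estimation.

This paper makes three contributions. First, the minimax rate for testing $d^*\le d$, with separation measured by the $L^2$ norm of $\sigma_{d+1}$, is $\rho_{d+1}$. Second, for SIR with fixed $p$, a $(d+1)$th direction is detectable exactly when, \emph{for every $k\le d+1$, the geometric mean of the $k$ smallest of $\sigma_1,\dots,\sigma_{d+1}$ is large compared with $\rho_k$}. One test, valid over the entire null hypothesis, attains this boundary. Third, for $d\ge1$ no choice of bandwidth can adapt to unknown smoothness.

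Several ingredients come from earlier work. The exponent of $\rho_k$ appears, for $q=1$, in the estimation of the $L^{2k}$ norm of a function \citep{Lepski1999,Han2020}, and our lower bounds use the moment matching method of that literature. For a norm, the triangle inequality controls the smoothing bias at a single bandwidth. This is not available for a determinant, and we use a sparse combination of bandwidths in the spirit of \citet{Smolyak1963}, \citet{KP1996} and \citet{Tchetgen2008}. Unbiased estimation of polynomial constraints near singularities is used by \citet{Sturma2022} in parametric models. Our least favorable distributions rely on the geometric mean decomposition \citep{Horn1954,Jiang2005}.

Section 2 constructs the test. Section 3 gives the optimal rates, Section 4 treats bandwidth selection, and Section 5 discusses the scope of the results. The regularity conditions and the proofs are in the Appendix.

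\section{The Principle of Global Order Determination}
We observe $n$ independent copies of $(Y,X,W)$, where $W$ has a density $f$ on $[0,1]^q$ and $X$ may depend on $W$. The range of $Y$ is divided into $H\ge2$ fixed slices, and $\tY\in\{1,\dots,H\}$ is the slice label. Given $W=w$, let $m(w)$ and $\Sigma_w$ be the mean and covariance of $X$, and put
\[
\pi_l=\pr(\tY=l\mid w),\quad v_l=\E(X\mid\tY=l,w)-m(w),\quad \Sigma_{l,w}=\Cov(X\mid\tY=l,w).
\]
We impose the usual conditions, for almost every $w$ and some minimal $B(w)$ in \eqref{model}. The second is needed only for SAVE and DR.
\begin{description}
\item[(A1)] $\E\{X\mid B(w)\T X,W=w\}$ is an affine function of $B(w)\T X$.
\item[(A2)] $\Cov\{X\mid B(w)\T X,W=w\}$ depends only on $w$.
\end{description}
Let $\cP=\cP(s,L)$ be the set of laws satisfying these conditions and (C1)--(C3) of the Appendix. The latter bound $f$, $\pi_l$ and the tails of $X$, and require H\"older smoothness of order $s>0$. Throughout, $r=d+1$ and
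\[
\cH_d=\{P\in\cP:d^*\le d\}.
\]

\subsection{Dynamic Partial SIR}
The kernel matrix is $M(w)=\sum_l\pi_lv_lv_l\T$, and we assume $r\le\min(p,H-1)$. Let $g$ be the vector that lists $1(\tY=l)$ and $X1(\tY=l)$ for all $l$. It takes values in a Euclidean space $\cE$. Define
\[
\mu(w)=f(w)\,\E(g\mid W=w).
\]
Write the components of $\mu$ as $(a_l,b_l)$, with sums $a=\sum_la_l$ and $b=\sum_lb_l$. Let $\Phi(\mu)$ be the $p\times H$ matrix with columns
\begin{equation}\label{phisir}
ab_l-a_lb=f^2\pi_lv_l .
\end{equation}
Thus $\Phi$ is a homogeneous polynomial of degree two on $\cE$.

\subsection{Dynamic Partial SAVE and DR}
For these methods $p$ is fixed and $r\le p$. The kernel matrices are
\[
M(w)=\sum_l\pi_l(\Sigma_w-\Sigma_{l,w})^2\qquad\text{and}\qquad M(w)=\sum_{l,l'}\pi_l\pi_{l'}F_{ll'}^2,
\]
where $F_{ll'}=2\Sigma_w-\Sigma_{l,w}-\Sigma_{l',w}-(v_l-v_{l'})(v_l-v_{l'})\T$. We append $XX\T1(\tY=l)$ to $g$, and call the new components of $\mu$ $S_l$, with sum $S$. Now $\Phi(\mu)$ is the row of blocks
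\begin{align*}
a^2a_l^2(\Sigma_w-\Sigma_{l,w})&=a_l^2(aS-bb\T)-a^2(a_lS_l-b_lb_l\T)&&\text{(SAVE)},\\
a^2a_la_{l'}F_{ll'}&=2a_la_{l'}(aS-bb\T)-a^2(a_{l'}S_l+a_lS_{l'}-b_lb_{l'}\T-b_{l'}b_l\T)&&\text{(DR)}.
\end{align*}
Both are homogeneous of degree four.

For all three methods, (A1) and (A2) imply $\rank M(w)\le d(w)$; see Propositions 1, 3 and 5 of \citet{Li2019}. Let $D(x)$, for $x\in\cE$, be the vector of all $r\times r$ minors of $\Phi(x)$. Constants $c,C$ may depend on $s,q,H,d,L$ and on a prescribed error probability $\alpha$. \emph{They depend on $p$ only when $p$ is said to be fixed.}

\begin{prop}\label{minors}
For $P\in\cP$, the $i$th singular value of $\Phi(\mu(w))$ lies between $c\sigma_i(w)$ and $C\sigma_i(w)$. Moreover $\|D(\mu(w))\|\ge c\,\sigma_1(w)\cdots\sigma_r(w)$, and $D(\mu(w))=0$ almost everywhere under $\cH_d$.
\end{prop}

\subsection{The Test Statistic}
Proposition \ref{minors} suggests estimating a weighted integral of $\|D(\mu(w))\|^2$. The polynomial $D$ is homogeneous of degree $K$, where $K=2r$ for SIR and $K=4r$ otherwise. Hence $D(x)=\bD(x^{\otimes K})$ for a unique linear map $\bD$ on $\cE^{\otimes K}$ that is symmetric in its $K$ slots.

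Put $N=n_p^{q/(2s+q)}$ and let $j_0$ be the integer with $2^{qj_0}\le N<2^{q(j_0+1)}$. For $j\ge0$, let $\cK_j(w,w')$ be the kernel of the $L^2([0,1]^q)$ projection onto piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-j_0-j}$. Split the sample into $2K+2$ folds of size $n'=\lfloor n/(2K+2)\rfloor$. From fold $t$ compute
\[
\widehat\mu^t_j(w)=\frac1{n'}\sum_{i\in\text{fold }t}\cK_j(w,W_i)g_i,\qquad
Z_0^t=\widehat\mu_0^t,\qquad Z_j^t=\widehat\mu_j^t-\widehat\mu_{j-1}^t\quad(j\ge1).
\]
For $\bj=(j_1,\dots,j_K)\in\{0,1,\dots\}^K$ with exactly $k\ge1$ nonzero entries, put $|\bj|=\sum_tj_t$ and
\[
\lev(\bj)=\frac{|\bj|}k-\frac1{4k}\Big(\max\bj-\frac{|\bj|}k\Big),\qquad
J_k=\frac{\log_2N}{4sk+(2k-1)q}.
\]
Let $\Lambda$ consist of $\bj=0$ and all $\bj$ with $\lev(\bj)\le J_k$. This set is finite because $\lev(\bj)\ge3|\bj|/(4k)$. The estimator of the minors is
\begin{equation}\label{Dhat}
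\widehat D(w)=\sum_{\bj\in\Lambda}\bD\{Z^1_{j_1}(w)\otimes\cdots\otimes Z^K_{j_K}(w)\}.
\end{equation}
Let $\widehat D'$ be its independent copy computed from folds $K+1,\dots,2K$.

The appropriate scale for the error of \eqref{Dhat} depends on the local spectrum. For $x_1\ge x_2\ge\cdots\ge0$ define
\begin{equation}\label{eG}
e(x)=\max_{1\le k\le r}\rho_k^k\,x_1\cdots x_{r-k},\qquad
\Gamma(x)=\frac{x_1\cdots x_r}{e(x)}=\min_{1\le k\le r}\frac{x_{r-k+1}\cdots x_r}{\rho_k^k},
\end{equation}
where empty products equal one. From the last two folds form $\widehat\Phi_t=\Phi(\widehat\mu_0^{2K+t}(w))$ for $t=1,2$. Let $\widehat\sigma_i(w)^2$ be the positive part of the $i$th largest eigenvalue of $(\widehat\Phi_1\T\widehat\Phi_2+\widehat\Phi_2\T\widehat\Phi_1)/2$. Our statistic is
\begin{equation}\label{Td}
T_d=\int_{[0,1]^q}\frac{\langle\widehat D(w),\widehat D'(w)\rangle}{e(\widehat\sigma(w))^2}\,dw .
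\end{equation}
It uses neither $\Sigma_w^{-1}$ nor an estimate of $B(w)$.

\section{Determination of Dimensionality $d^*$}
In all statements, $\alpha\in(0,1)$ is arbitrary and $n_p$ exceeds a sufficiently large constant. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ of functions refer to Lebesgue measure on $[0,1]^q$.

\begin{theo}\label{upper}
For each of SIR, SAVE and DR there are constants $\kappa_d$ and $C$ such that the following hold for every $P\in\cP$.
\begin{description}
\item[(a)] If $d^*\le d$, then $\pr(T_d>\kappa_d)\le\alpha$.
\item[(b)] If $\|\Gamma(\sigma(\cdot))\|_2\ge C$, then $\pr(T_d\le\kappa_d)\le\alpha$.
\end{description}
\end{theo}

To state optimality, define for two sets of laws
\[
\cR(\cH,\cA)=\inf_\varphi\Big\{\sup_{P\in\cH}\E_P\varphi+\sup_{P\in\cA}\E_P(1-\varphi)\Big\},
\]
where the infimum is over all tests based on the sample. Every upper bound on $\cR$ below is attained by the test of Theorem \ref{upper}.

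\begin{theo}\label{minimax}
Let $\cA(\rho)=\{P\in\cP:\|\sigma_{d+1}\|_2\ge\rho\}$. For SIR with arbitrary $p$, and for SAVE and DR with fixed $p$,
\[
\cR(\cH_d,\cA(C\rho_{d+1}))\le\alpha,\qquad \cR(\cH_d,\cA(c\rho_{d+1}))\ge1-\alpha.
\]
The lower bound holds even if it is known that $d^*\le d+1$, that $W$ is uniform, and that $X$ is standard normal and independent of $W$.
\end{theo}

The setting of \citet{Li2019} corresponds to $s=2$, $q=1$ and fixed $p$. The first, second and third directions can then be detected at strengths $n^{-4/9}$, $n^{-8/19}$ and $n^{-12/29}$, and in general not below.

Theorem \ref{minimax} also settles the estimation of $d^*$. Let $\widehat d$ be the largest admissible $d+1$ with $T_d>\kappa_d$, or zero if there is none, and divide $\alpha$ equally among the tests. Then $\pr(\widehat d>d^*)\le\alpha$ on all of $\cP$, and $\pr(\widehat d\ne d^*)\le\alpha$ whenever $\|\sigma_{d^*}\|_2\ge C\rho_{d^*}$. Any estimator yields a test, so this order of signal cannot be lowered.

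We next describe the boundary for each configuration of eigenvalues. Put $\lambda_0=\{64H(p+2)\}^{-1/2}$.

\begin{theo}\label{profile}
Consider SIR with fixed $p$. For any $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{d+1}>0$, possibly depending on $n$, let $\cA_\lambda$ be the set of $P\in\cP$ such that $\sigma_i(w)\ge\lambda_i$ for all $i\le d+1$ on a set of measure at least $4^{-d-2}$. Then, with constants not depending on $\lambda$,
\[
\cR(\cH_d,\cA_\lambda)\le\alpha\ \text{ if }\ \Gamma(\lambda)\ge C,\qquad
\cR(\cH_d,\cA_\lambda)\ge1-\alpha\ \text{ if }\ \Gamma(\lambda)\le c .
\]
\end{theo}

One might expect the classical rate $\rho_1$ to return once the first $d$ directions are known to be estimable. This is not so.

\begin{theo}\label{gap}
Consider SIR with fixed $p$ and $d\ge1$. For $0\le\gamma\le\lambda_0$, let $\mathcal G_\gamma$ be the set of laws with $\sigma_d(w)\ge\gamma$ for all $w$, and put
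\[
\rho(\gamma)=\max_{1\le k\le d+1}\frac{\rho_k^k}{\max(\gamma,\rho_k)^{k-1}}.
\]
Then $\cR(\cH_d\cap\mathcal G_\gamma,\cA(\rho)\cap\mathcal G_\gamma)$ is at most $\alpha$ for $\rho\ge C\rho(\gamma)$, and at least $1-\alpha$ for $\rho\le c\rho(\gamma)$.
\end{theo}

The numbers $\gamma_k=\rho_{k+1}^{k+1}/\rho_k^k$ decrease in $k$ and exceed $\epsilon$. As $\gamma$ falls past $\gamma_1,\dots,\gamma_d$, each term of the maximum dominates in turn. The rate is $\rho_1$ only when $\gamma$ is at least of order $\gamma_1$. For $s=2$ and $q=1$ this threshold is $n^{-68/171}$, which is polynomially above the estimation error $n^{-2/5}$.

All these rates require pooling over $w$. No procedure, including the ladle, can find $d(w)$ at a prescribed point below the estimation rate.

\begin{prop}\label{pointwise}
Consider SIR with fixed $p$, and fix $w_0$. There are $P_0,P_1\in\cP$ such that $d(w)=d$ near $w_0$ under $P_0$, $\sigma_{d+1}\equiv c\epsilon$ under $P_1$, and $\cR(\{P_0\},\{P_1\})\ge1-\alpha$.
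\end{prop}

\section{The Bandwidth Selection}
The set $\Lambda$ plays the role of the bandwidth. A term of \eqref{Dhat} with $k$ equal nonzero levels is kept down to cubes of side about $\rho_k^{1/s}$, so terms of different degrees receive different bandwidths. This choice uses $s$. In testing for a zero signal, ignorance of $s$ costs only a power of $\log\log n$ \citep{Spokoiny1996}. For $d\ge1$ the cost is polynomial.

\begin{theo}\label{adapt}
Consider SIR with fixed $p$ and $d\ge1$. There is a law $P_1\in\cP$, under which $W$ is uniform and independent of $(Y,X)$ and $\sigma_{d+1}\equiv c\rho_1$, such that $\cR(\cH_d,\{P_1\})\ge1-\alpha$.
\end{theo}

In other words, a rapidly turning subspace of dimension $d$ can imitate a static one of dimension $d+1$. The law $P_1$ belongs to $\cP(s',L)$ for every $s'$. For large $s'$, the rate $\rho_{d+1}$ computed with $s'$ is polynomially smaller than $\rho_1$ computed with $s$. Hence no test that is valid at smoothness $s$ attains the optimal rate at smoothness $s'$, however its bandwidths are selected.

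\section{Discussions}
In fixed dimension, the proof of Theorem \ref{upper} uses only Proposition \ref{minors}, the polynomial form of $\Phi$, the smoothness of $\mu$ and the moments of $g$. Taking $g=YX\T$ and $\Phi$ the identity, it therefore covers the global rank problem of \citet{Donald2011} for a vector response. The laws \eqref{linear} below are varying-coefficient models, since $\E(u_{\tY}\mid X,W)=\Theta(W)\T\bar X$. So the lower bounds also carry over, provided the errors are only required to have conditional mean zero and bounded conditional moments.

The critical values depend on $L$ and have not been optimized, and a practical calibration remains to be found. The eigenvalue-specific lower bounds are proved only for SIR with fixed $p$. Their form for growing $p$, and for SAVE and DR, is open. So is the effect of a density $f$ that is rougher than the conditional moments.

\section{Appendix}
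\subsection{Regularity conditions}
\begin{description}
\item[(C1)] For all $w$ and $l$, the numbers $f(w)$, $\pi_l$ and the eigenvalues of $\Sigma_w$ lie in $[L^{-1},L]$.
\item[(C2)] $\E\{\exp(|u\T X|/L)\mid W=w\}\le2$ for all $w$ and all unit vectors $u$.
\item[(C3)] With $s_0=\lceil s\rceil-1$, the partial derivatives of $\mu$ of orders $0,\dots,s_0$ are bounded by $L$, and those of order $s_0$ are $(s-s_0)$-H\"older with constant $L$, in the Euclidean norm of $\cE$.
\end{description}
For the lower bounds, $L$ is assumed to exceed a constant that depends only on $H$, and on $p$ when $p$ is fixed. By (C2), for every unit vector $u\in\cE$ and every $t\ge2$,
\begin{equation}\label{moments}
\E(|u\T g|^t\mid W)\le C_t,\qquad \|\E(gg\T\mid W)\|_F\le C\sqrt p .
\end{equation}
The second bound follows from the first because $\dim\cE\le Cp$. Tensor products carry their Euclidean structure, and the norm of a linear map is its operator norm unless marked $F$.

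\subsection{The proofs of the main results}
\pf{Proposition \ref{minors}}
In each case $M=FF\T$, where $F$ is the row of blocks $\sqrt{\pi_l}\,v_l$, $\sqrt{\pi_l}(\Sigma_w-\Sigma_{l,w})$ or $\sqrt{\pi_l\pi_{l'}}F_{ll'}$. By (C1), each block of $\Phi$ is the corresponding block of $F$ times a scalar in $[c,C]$. Thus $cM\preceq\Phi\Phi\T\preceq CM$. By the Cauchy--Binet formula, $\|D\|^2$ is the $r$th elementary symmetric function of the eigenvalues of $\Phi\Phi\T$. The remaining claims follow from this and $\rank M(w)\le d(w)$.
\eop

Theorem \ref{upper} needs four lemmas. Put $\delta_0=N^{-1/4}$ and, for $k\ge1$,
\begin{equation}\label{delta}
\delta_k=2^{-skJ_k}=N^{-1/4}2^{q(2k-1)J_k/4}=(\rho_k/\epsilon)^k .
\end{equation}
Note also that $n_p\epsilon^2=N$ and $2^{-sj_0}\asymp\epsilon$. Since $\delta_k=N^{-s/(4s+2q-q/k)}$, and since $k^2/\{(4s+2q)k-q\}$ increases for $k\ge1$, we have
\begin{equation}\label{mono}
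\delta_0\le\delta_1\le\delta_2\le\cdots,\qquad \epsilon\rho_k^k\le\rho_{k+1}^{k+1}\le\rho_k^k .
\end{equation}

\begin{lemm}\label{sums}
(a) If $x,x'$ are nonnegative nonincreasing sequences with $x_i'\le\xi(x_i+\epsilon)$ for $i\le d$, where $\xi\ge1$, then $e(x')\le(2\xi)^de(x)$.

(b) For $0\le k\le K$, with sums over those $\bj$ that have exactly $k$ nonzero entries,
\[
\sum_{\bj\notin\Lambda}2^{-s|\bj|}\le C\delta_k,\qquad
N^{-1/4}\sum_{\bj\in\Lambda}2^{q(2|\bj|-\max\bj)/4}\le C\delta_k .
\]
\end{lemm}

\pf{Lemma \ref{sums}}
(a) We have $\prod_{i\le r-k}\max(x_i,\epsilon)=\epsilon^\ell x_1\cdots x_{r-k-\ell}$ for some $0\le\ell\le r-k$. By \eqref{mono}, $\epsilon^\ell\rho_k^k\le\rho_{k+\ell}^{k+\ell}$.

(b) The case $k=0$ is trivial. Otherwise put $u=\lev(\bj)$ and $v=\max\bj-|\bj|/k\ge0$. Then
\[
|\bj|=ku+v/4,\qquad 2|\bj|-\max\bj\le(2k-1)u-v/2 .
\]
Every nonzero entry of $\bj$ is within $kv$ of $|\bj|/k$. So at most $C(1+i)^k$ indices have $v\in[i,i+1)$ and $u$ in a given interval of length one. In both sums the series over $i$ converges. The series over $u$ is geometric, with its largest term at $u=J_k$. Now use \eqref{delta}.
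\eop

From now on write $e(w)=e(\sigma(w))$ and $z_j=\E Z^t_j$. The kernel $\cK_j$ is bounded by $CN2^{qj}$, vanishes unless its arguments lie in one cube of the partition, and reproduces polynomials of degree less than $s$. Taylor's formula and (C3) give, uniformly in $w$,
\begin{equation}\label{approx}
\|z_0-\mu\|\le C\epsilon,\qquad\|z_j\|\le C\epsilon2^{-sj}\quad(j\ge1),\qquad\sum_{j\ge0}z_j=\mu .
\end{equation}

\begin{lemm}\label{deriv}
For $1\le\ell\le K$, the linear map $\bD\{z_0(w)^{\otimes(K-\ell)}\otimes\cdot\,\}$ on $\cE^{\otimes\ell}$ has norm at most $Ce(w)/\rho_\ell^\ell$.
\end{lemm}

\pf{Lemma \ref{deriv}}
Up to a combinatorial factor, this map is the $\ell$th derivative of $D$ at $z_0=z_0(w)$. The vector $D$ consists of boundedly many exterior products of $r$ columns of $\Phi$.

The $i$th derivative of a column at $z_0$ has norm at most $C$ as a map from $\cE^{\otimes i}$ to $\R^p$. For fixed $p$ this is clear. For SIR it follows from \eqref{phisir}: the first derivative is bounded because $z_0$ is, and the second is a sum of $O(H)$ tensor products of coordinate projections. Also, exterior multiplication from $\wedge^i\R^p\otimes(\R^p)^{\otimes(r-i)}$ to $\wedge^r\R^p$ has norm at most $\sqrt{r!}$.

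Let $x_1\ge x_2\ge\cdots$ be the singular values of $\Phi(z_0)$, which are bounded. The exterior product of any $i$ columns has norm at most $x_1\cdots x_i$. In each term of the Leibniz formula at least $r-\ell$ columns are not differentiated. Hence the derivative has norm at most $C\prod_{i\le r-\ell}x_i$.

By Weyl's inequality, \eqref{approx} and Proposition \ref{minors}, $x_i\le C\{\sigma_i(w)+\epsilon\}$. For $\ell\le r$ the claim follows from Lemma \ref{sums}(a). For $\ell>r$ it follows from $\rho_\ell^\ell\le\rho_r^r\le e(w)$.
\eop

For a centered, square integrable random function $V$ with an independent copy $V'$, define
\[
\|V\|_*^4=\E\langle V,V'\rangle^2=\iint\|\E\{V(w)V(w')\T\}\|_F^2\,dw\,dw',
\]
where the inner product is that of $L^2$. This is the Schatten $4$-norm of the operator that sends a function $G$ to the random variable $\langle G,V\rangle$. Therefore it satisfies the triangle inequality, and $\E\langle G,V\rangle^2\le\|G\|_2^2\|V\|_*^2$.

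\begin{lemm}\label{biasvar}
We have $\|\E\widehat D(w)-D(\mu(w))\|\le Ce(w)$ for all $w$. For every bounded nonrandom function $\omega$,
\[
\big\|\omega\,(\widehat D-\E\widehat D)/e\big\|_*\le C\|\omega\|_4 .
\]
\end{lemm}

\pf{Lemma \ref{biasvar}}
By independence of the folds and \eqref{approx},
\[
D(\mu)-\E\widehat D=\sum_{\bj\notin\Lambda}\bD(z_{j_1}\otimes\cdots\otimes z_{j_K}).
\]
By Lemma \ref{deriv}, a term with $k$ nonzero indices has norm at most $Ce(w)\rho_k^{-k}\epsilon^k2^{-s|\bj|}=Ce(w)\delta_k^{-1}2^{-s|\bj|}$. Lemma \ref{sums}(b) gives the first claim.

Let $R_j(w,w')=\|\Cov\{Z_j^t(w),Z_j^t(w')\}\|_F$. This covariance is $1/n'$ times that of one summand. By \eqref{moments}, the uncentered second moment contributes at most $C\sqrt pN2^{qj}/n=C\epsilon^22^{qj}$. It contributes nothing unless $w$ and $w'$ lie in a common dyadic cube of volume at most $C/(N2^{qj})$. The product of the means contributes at most $C/n\le C\epsilon^2/N$. Thus
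\begin{equation}\label{cov}
R_j(w,w')\le C\epsilon^22^{qj},\qquad \sup_w\int R_j(w,w')^2\,dw'\le C\epsilon^42^{qj}/N .
\end{equation}

Expanding each factor of \eqref{Dhat} about its mean gives
\[
\widehat D-\E\widehat D=\sum_{\bj\in\Lambda}\ \sum_{\emptyset\ne I\subset\{1,\dots,K\}}V_{\bj,I},\qquad
V_{\bj,I}=A_{\bj,I}\bigotimes_{t\in I}(Z^t_{j_t}-z_{j_t}).
\]
Here $A_{\bj,I}(w)$ is $\bD$ with $z_{j_t}(w)$ inserted in every slot $t\notin I$. Let $k$ be the number of nonzero entries of $\bj$. Let $\ell$ be the size of $I\cup\{t:j_t>0\}$, so that $\ell\ge\max(k,1)$. By Lemma \ref{deriv} and \eqref{approx},
\[
\|A_{\bj,I}(w)\|\le Ce(w)\rho_\ell^{-\ell}\epsilon^{\ell-|I|}=Ce(w)\delta_\ell^{-1}\epsilon^{-|I|}.
\]
The covariance of a tensor product of independent centered factors is the tensor product of their covariances. Therefore
\begin{align*}
\|\omega V_{\bj,I}/e\|_*^4
&\le C\delta_\ell^{-4}\epsilon^{-4|I|}\iint\omega(w)^2\omega(w')^2\prod_{t\in I}R_{j_t}(w,w')^2\,dw\,dw'\\
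&\le C\delta_\ell^{-4}\|\omega\|_4^4\,N^{-1}\,2^{q(2\sum_{I}j_t-\max_{I}j_t)} .
\end{align*}
The last step uses $2\omega(w)^2\omega(w')^2\le\omega(w)^4+\omega(w')^4$, the second bound in \eqref{cov} for one factor with the largest $j_t$, and the first bound for the other factors. Finally, $2\sum_Ij_t-\max_Ij_t\le2|\bj|-\max\bj$ and $\delta_\ell\ge\delta_k$. Take fourth roots and sum with Lemma \ref{sums}(b).
\eop

\begin{lemm}\label{pilot}
The ratio $\omega(w)=e(w)/e(\widehat\sigma(w))$ satisfies $\E\,\omega(w)^4+\E\,\omega(w)^{-2}\le C$ for all $w$.
\end{lemm}

\pf{Lemma \ref{pilot}}
Fix $w$ and write $\Phi=\Phi(\mu(w))$. Write $U=O_m(x)$ if $\E\|U\|^t\le C_tx^t$ for all $t\ge2$. Put $\nu=n/N=\sqrt p/\epsilon^2\ge1$, and let $\zeta_1,\zeta_2$ be the values of $\widehat\mu_0-z_0$ in the two pilot folds. By \eqref{moments}, $\E|\cK_0(w,W)u\T g|^t\le C_tN^{t-1}$ for unit $u$. Rosenthal's inequality, followed by Minkowski's inequality over the coordinates, gives
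\begin{equation}\label{ros}
u\T\zeta_i=O_m(\nu^{-1/2}),\qquad\zeta_i=O_m(\sqrt{p/\nu}).
\end{equation}

We claim that
\begin{equation}\label{gram}
\widehat\Phi_1\T\widehat\Phi_2=(\Phi+E_1)\T(\Phi+E_2)+E_3,\qquad E_1,E_2=O_m(\epsilon),\quad E_3=O_m(\epsilon^2).
\end{equation}
For fixed $p$ this holds with $E_3=0$, by \eqref{approx}, \eqref{ros} and $\nu^{-1/2}\le\epsilon$.

For SIR, let $\Pi$ be the orthogonal projection onto the span of the $2H$ components $b_l$ of $\mu(w)$ and $z_0(w)$. Then $\Pi\Phi=\Phi$, and $\Pi\Phi(x)$ depends on boundedly many linear functionals of $x$. So $E_i=\Pi\widehat\Phi_i-\Phi$ is $O_m(\epsilon)$. The columns of $(I-\Pi)\widehat\Phi_i$ are combinations, with $O_m(1)$ coefficients, of the vectors $(I-\Pi)b_l(\zeta_i)$. Condition on $\zeta_2$ and use both parts of \eqref{ros}. The inner product of two such vectors from different folds is then $O_m(\sqrt p/\nu)=O_m(\epsilon^2)$. This proves \eqref{gram} with $E_3=\widehat\Phi_1\T(I-\Pi)\widehat\Phi_2$.

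By \eqref{gram} there is a random $\chi=O_m(\epsilon^2)$ such that, for all unit vectors $v$,
\[
\big|v\T\widehat\Phi_1\T\widehat\Phi_2v-\|\Phi v\|^2\big|\le\tfrac12\|\Phi v\|^2+\chi .
\]
The Courant--Fischer theorem and Proposition \ref{minors} give $\widehat\sigma_i\le\xi(\sigma_i+\epsilon)$ and $\sigma_i\le\xi(\widehat\sigma_i+\epsilon)$, where $\xi=C(1+\sqrt\chi/\epsilon)=O_m(1)$. Apply Lemma \ref{sums}(a) in both directions.
\eop

\pf{Theorem \ref{upper}}
Write $\widehat e=e(\widehat\sigma(\cdot))$, $\omega=e/\widehat e$ and $\Gamma=\Gamma(\sigma(\cdot))$. By Lemma \ref{pilot} and Markov's inequality, with probability at least $1-\alpha/2$,
\begin{equation}\label{good}
\|\omega\|_4\le C,\qquad\|\Gamma/\omega\|_2\le C\|\Gamma\|_2 .
\end{equation}
Condition on pilot folds that satisfy \eqref{good}. Put $G=(\E\widehat D)/\widehat e$ and $V=(\widehat D-\E\widehat D)/\widehat e$. By Lemma \ref{biasvar},
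\[
\|G-D(\mu)/\widehat e\|_2\le C,\qquad\|V\|_*\le C.
\]
Now $T_d=\langle G+V,G+V'\rangle$ has mean $\|G\|_2^2$ and variance at most $2\|G\|_2^2\|V\|_*^2+\|V\|_*^4$. So with conditional probability at least $1-\alpha/2$,
\begin{equation}\label{cheb}
\big|T_d-\|G\|_2^2\big|\le C(1+\|G\|_2).
\end{equation}
Under $\cH_d$ we have $D(\mu)=0$, so $\|G\|_2\le C$. Then \eqref{cheb} bounds $T_d$ by a constant $\kappa_d$, which proves (a).

In general $\|D(\mu)\|/\widehat e\ge c\Gamma\omega$ pointwise, by Proposition \ref{minors}. Since $\|\Gamma\|_2^2\le\|\Gamma\omega\|_2\|\Gamma/\omega\|_2$, \eqref{good} gives $\|G\|_2\ge c\|\Gamma\|_2-C$. Together with \eqref{cheb} this proves (b).
\eop

Theorems \ref{minimax}--\ref{gap} share one lower bound construction. Fix $k\le r$, put $h=1/\lceil\rho_k^{-1/s}\rceil$, and let $0<\tau\le c_0\rho_k$. Divide $[0,1]^q$ into cubes $Q$ of side $h$. Take a smooth $\phi:(0,1)^q\to[0,1]$ with compact support that equals one on a set of measure at least $1/2$, and let $\phi_Q$ be its rescaling to $Q$. Given vectors $y_Q\in\{-1,0,1\}^k$, put
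\[
\theta(w)=\tau\phi_Q(w)y_Q\qquad(w\in Q).
\]
Let $P_*$ be a law under which $W$ is uniform and independent of $(X,Y)$. Let $\psi_A(X,Y)\in\R^k$ be indexed by a random label $A$ with finitely many values. Assume that
\begin{equation}\label{psi}
\|\psi_A\|\le C_0,\qquad\E_*(\psi_A\mid X)=0,\qquad\E\exp(\sqrt p\,|\Omega|/C_0)\le2 .
\end{equation}
Here $\Omega=\E_*(\psi_A\psi_{A'}\T)$ is a function of two independent labels, and $|\Omega|$ is the sum of the absolute values of its entries. For fixed $p$, the third condition follows from the first after enlarging $C_0$. Given labels $A_Q$, consider the laws
\begin{equation}\label{perturb}
dP/dP_*=1+\theta(W)\T\psi_{A_Q}(X,Y)\qquad(W\in Q).
\end{equation}
They leave the law of $(X,W)$ unchanged.

\begin{lemm}\label{parity}
Let $\mathcal F_0$ be the set of laws \eqref{perturb} in which every $y_Q$ has a zero coordinate. Let $\mathcal F_1$ be the set of those with $\theta(w)=(\tau,\dots,\tau)\T$ on a set of measure at least $4^{-k-1}$. If $c_0$ is small and $n_p$ is large, depending also on $C_0$, then $\cR(\mathcal F_0,\mathcal F_1)\ge1-\alpha$.
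\end{lemm}

\pf{Lemma \ref{parity}}
Let $\Delta$ be the $k$-fold product of the signed measure with masses $\frac12,-1,\frac12$ at $-1,0,1$. It annihilates all polynomials of degree less than $2k$. Its positive and negative parts $\Delta^\pm$ each have mass $2^{k-1}$, and $\Delta^-$ is carried by vectors with an odd number of zeros.

Let $\nu_0$ and $\nu_1$ be $2^{-k}\Delta^-$ and $2^{-k}\Delta^+$, each with an added mass $1/2$ at the origin. Under prior $i$, draw $y_Q$ from $\nu_i$ and $A_Q$ from the law of $A$, all independently. Prior 0 is carried by $\mathcal F_0$. Since $\nu_1\{(1,\dots,1)\}=4^{-k}$ and $h\to0$, prior 1 gives $\mathcal F_1$ probability tending to one. It remains to show that the two mixtures are close in total variation.

Replace $n$ by an independent Poisson sample size with mean $2n$. This is at least $n$ with probability at least $1/2$, so the original distance is at most twice the new one. The data in different cubes are now independent. Within one cube, let $\mathcal L_{y,A}$ be the likelihood ratio with respect to $P_*$. The exponential formula for Poisson processes gives
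\[
\E_*(\mathcal L_{y,A}\mathcal L_{y',A'})=\exp(\beta\,y\T\Omega y'),\qquad\beta=2n\tau^2h^q\int\phi^2 .
\]
By \eqref{rates}, $\beta/\sqrt p\le Cc_0^2n_ph^{2s+q}\le Cc_0^2h^{q/(2k)}$.

Let $\bar{\mathcal L}_i$ be the average of $\mathcal L_{y,A}$ under prior $i$. The mass at the origin gives $\bar{\mathcal L}_0\ge1/2$. Hence the $\chi^2$ divergence of mixture 1 from mixture 0, in one cube, is at most
\begin{align*}
2\E_*(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2
&=2\cdot4^{-k}\,\E\iint\exp(\beta\,y\T\Omega y')\,\Delta(dy)\Delta(dy')\\
&\le2\sum_{i\ge2k}\frac{\beta^i\E|\Omega|^i}{i!}\le4\sum_{i\ge2k}(C_0\beta/\sqrt p)^i\le Cc_0^{4k}h^q .
\end{align*}
Over the $h^{-q}$ cubes, the divergence is at most $\exp(Cc_0^{4k})-1$, which is small for small $c_0$.
\eop

In the laws below, $Y$ takes one fixed value in each slice. In Theorems \ref{minimax}--\ref{gap}, $\mu$ is a constant plus $\tau\sum_Q\phi_Q$ times vectors of bounded norm. The second part has H\"older norm at most $C\tau h^{-s}\le Cc_0$, so (C3) holds for small $c_0$. For SIR we have $H\ge r+1$, and we fix $u_1,\dots,u_H\in\R^r$ with $\sum_lu_l=0$ and $H^{-1}\sum_lu_lu_l\T=I_r$.

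\pf{Theorem \ref{minimax}}
If $\sigma_r(w)=t\rho_r$ with $t\ge1$, then $\Gamma(\sigma(w))\ge t$, because $\rho_k\le\rho_r$ for $k\le r$. So $\|\Gamma(\sigma(\cdot))\|_2\ge\|\sigma_r\|_2/\rho_r-1$, and Theorem \ref{upper} gives the upper bound.

For the lower bound take $k=r$ and $\tau=c_0\rho_r$. Under $P_*$, let $X\sim N(0,I_p)$ and let $\tY$ be uniform and independent of $X$. Conditions (A1), (A2) and (C2) then hold for every law \eqref{perturb}.

For SIR, choose $r$ disjoint blocks of $p'=\lfloor p/r\rfloor\ge p/(2r)$ coordinates. Let $A=(A_1,\dots,A_r)$, where $A_j\in\R^p$ has independent symmetric entries $\pm1/\sqrt{p'}$ on block $j$ and zeros elsewhere. Put
\[
\psi_{A,j}=u_{\tY,j}\sin(A_j\T X).
\]
Then $\Omega$ is diagonal, with $|\Omega_{jj}|=\mathrm e^{-1}|\sinh(A_j\T A_j')|\le|A_j\T A_j'|$. Hoeffding's inequality gives \eqref{psi} with $C_0$ independent of $p$. Since $\E\{X\sin(A_j\T X)\}=\mathrm e^{-1/2}A_j$, we find
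\[
\pi_l=1/H,\qquad v_l=\mathrm e^{-1/2}\sum_j\theta_ju_{l,j}A_j,\qquad M=\mathrm e^{-1}\sum_j\theta_j^2A_jA_j\T .
\]

For SAVE and DR, let $A_j$ be the $j$th coordinate vector. Take scalars $u_1,\dots,u_H$ with mean zero and mean square one, and put $\psi_j=u_{\tY}(\cos X_j-\mathrm e^{-1/2})$. Since $\E(X_j^2\cos X_j)=0$, we find
\[
\pi_l=1/H,\qquad v_l=0,\qquad\Sigma_{l,w}=I_p-\mathrm e^{-1/2}u_l\sum_j\theta_jA_jA_j\T .
\]
So the SAVE matrix is again $\mathrm e^{-1}\sum_j\theta_j^2A_jA_j\T$, and the DR matrix is twice that.

In all cases the laws lie in $\cP$. Given $W=w$, the response depends on $X$ only through those $A_j\T X$ with $\theta_j(w)\ne0$. Thus $d^*\le r$ always, $\mathcal F_0\subset\cH_d$, and $\mathcal F_1\subset\cA(c\rho_r)$. Apply Lemma \ref{parity}.
\eop

The remaining proofs use one more family of laws. Let $W$ be uniform. Let $X$ be independent of $W$ and uniform on the centered ball of radius $\sqrt{p+2}$. Then $\Sigma_w=I_p$, and (A1) holds for every matrix $B$. Let $\bar X$ denote the first $r$ coordinates of $X$. For $\Theta:[0,1]^q\to\R^{r\times r}$ with $\|\Theta(w)\|\le4\lambda_0$, define $P_\Theta$ by
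\begin{equation}\label{linear}
\pr(\tY=l\mid X,W)=H^{-1}\{1+\bar X\T\Theta(W)u_l\}.
\end{equation}
Since $\|u_l\|^2\le H$, the expression in braces lies in $[1/2,3/2]$. We have $\pi_l=1/H$, $v_l=(\Theta u_l,0)$ and $M=\Theta\Theta\T\oplus0$. So the $\sigma_i(w)$ are the singular values of $\Theta(w)$, and $d(w)=\rank\Theta(w)$.

For a constant matrix $\Theta_*$, take $P_*=P_{\Theta_*}$ and
\[
\psi_j=\frac{X_{r-k+j}\,u_{\tY,r-k+j}}{1+\bar X\T\Theta_*u_{\tY}},\qquad j=1,\dots,k.
\]
Then \eqref{psi} holds for fixed $p$, and the law \eqref{perturb} is $P_\Theta$ with
\begin{equation}\label{Theta}
\Theta(w)=\Theta_*+\{0_{r-k}\oplus\diag\theta(w)\}.
\end{equation}
Suppose that $\Theta_*$ is upper triangular and that its last $k$ diagonal entries vanish. Under $\mathcal F_0$, every $\Theta(w)$ is then triangular with a zero on the diagonal. Hence $\mathcal F_0\subset\cH_d$.

\pf{Theorem \ref{profile}}
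The last expression in \eqref{eG} is nondecreasing in each coordinate. So $\|\Gamma(\sigma(\cdot))\|_2\ge2^{-d-2}\Gamma(\lambda)$ on $\cA_\lambda$, and Theorem \ref{upper} gives the upper bound.

Suppose $\Gamma(\lambda)\le c_0^r$, where $c_0\le1$. Let $k$ attain the minimum in \eqref{eG}, and put $\tau=(\lambda_{r-k+1}\cdots\lambda_r)^{1/k}$. Then $\tau\le c_0\rho_k$. The geometric mean decomposition \citep{Jiang2005} states that any $k$ positive numbers are the singular values of a real upper triangular matrix whose diagonal entries all equal their geometric mean. Let $U$ be such a matrix for $\lambda_{r-k+1},\dots,\lambda_r$, and take
\[
\Theta_*=\diag(\lambda_1,\dots,\lambda_{r-k})\oplus(U-\tau I_k).
\]
In \eqref{Theta} we have $\|\Theta(w)\|\le\lambda_1+2\tau\le3\lambda_0$, and $\mathcal F_0\subset\cH_d$. Wherever $\theta(w)=(\tau,\dots,\tau)\T$, the singular values of $\Theta(w)$ are exactly $\lambda_1,\dots,\lambda_r$. So $\mathcal F_1\subset\cA_\lambda$, and Lemma \ref{parity} applies.
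\eop

\pf{Theorem \ref{gap}}
Suppose $\sigma_d(w)\ge\gamma$ and $\sigma_r(w)=t\rho(\gamma)$ with $t\ge1$, and fix $k\le r$. If $\gamma\ge\rho_k$, then $\sigma_{r-k+1}\cdots\sigma_r\ge t\rho(\gamma)\gamma^{k-1}\ge t\rho_k^k$. If $\gamma<\rho_k$, then $\rho(\gamma)\ge\rho_k$, and the product is at least $(t\rho_k)^k$. Thus $\|\Gamma(\sigma(\cdot))\|_2\ge\|\sigma_r\|_2/\rho(\gamma)-1$, and the upper bound follows from Theorem \ref{upper}.

For the lower bound, let $k$ attain the maximum in $\rho(\gamma)$. Put $\tau=c_0\rho_k$ and $\bar\gamma=2\max(\gamma,\rho_k)$. Take $\Theta_*=\bar\gamma(I_{r-k}\oplus U)$, where the $k\times k$ matrix $U$ has ones just above the diagonal and zeros elsewhere. Then $d$ singular values of $\Theta_*$ equal $\bar\gamma$. So in \eqref{Theta} we have $\sigma_d(w)\ge\bar\gamma-\tau\ge\gamma$ and $\sigma_1(w)\le2\bar\gamma\le4\lambda_0$ for all $w$. Wherever $\theta(w)=(\tau,\dots,\tau)\T$, the determinant is $\bar\gamma^{r-k}\tau^k$, and therefore
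\[
\sigma_r(w)\ge2^{-d}\tau^k\bar\gamma^{1-k}\ge c\rho(\gamma).
\]
Hence $\mathcal F_0\subset\cH_d\cap\mathcal G_\gamma$ and $\mathcal F_1\subset\cA(c\rho(\gamma))\cap\mathcal G_\gamma$. Apply Lemma \ref{parity}.
\eop

In the last two proofs, $\eta:\R^q\to[0,1]$ is smooth, has compact support, and equals one on $[-1,1]^q$.

\pf{Proposition \ref{pointwise}}
Put $h=\epsilon^{1/s}$. Use \eqref{linear} with $\Theta_1=c\epsilon I_r$ and with $\Theta_0(w)=c\epsilon\diag\{1,\dots,1,1-\eta((w-w_0)/h)\}$. Both laws lie in $\cP$ for small $c$. Their $\chi^2$ divergence per observation is at most $Cc^2\epsilon^2h^q\le Cc^2/n$.
\eop

\pf{Theorem \ref{adapt}}
Put $h=1/\lceil\rho_1^{-1/s}\rceil$, $\tau=c\rho_1$ and $P_1=P_{\tau I_r}$. Let $U_v$, $v\in\mathbb Z^q$, be independent and uniform on $[0,2\pi]$. Define
\[
\vartheta(w)=\sum_vU_v\,\eta(w/h-v),\qquad
R(w)=\begin{pmatrix}\cos\vartheta(w)&\sin\vartheta(w)\\ \sin\vartheta(w)&-\cos\vartheta(w)\end{pmatrix},
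\]
and $\Theta(w)=\tau I_r+\tau\{0_{r-2}\oplus R(w)\}$. The eigenvalues of $R(w)$ are $\pm1$, so $\Theta(w)$ has rank $d$ everywhere. Its derivatives of order $i$ are $O(\tau h^{-i})$. Thus $P_\Theta\in\cH_d$ for small $c$. For every $w$ some weight $\eta(w/h-v)$ equals one. So $\vartheta(w)$ is uniform modulo $2\pi$, and $\E R(w)=0$.

The function $dP_\Theta/dP_1-1$ is $\tau$ times a bounded linear function of $R(W)$. Let $R'$ be an independent copy of $R$. The $\chi^2$ divergence of the mixture of the laws $P_\Theta^{n}$ from $P_1^{n}$ satisfies
\[
1+\chi^2=\E\Big\{1+\tau^2\int F(R(w),R'(w))\,dw\Big\}^n\le\E\exp\Big(n\tau^2\sum_Q\xi_Q\Big).
\]
Here $F$ is a bounded nonrandom bilinear form, and $\xi_Q$ is the part of the integral over the cube $Q$ of side $h$. We have $\E\xi_Q=0$ and $|\xi_Q|\le Ch^q$. Since $\eta$ has compact support, the cubes split into boundedly many classes within which the $\xi_Q$ are independent. H\"older's inequality across classes and Hoeffding's lemma within them give
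\[
1+\chi^2\le\exp(Cn^2\tau^4h^q)\le\exp(Cc^4).
\]
Taking $c$ small completes the proof.
\eop

\end{document}
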